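# A CHARACTERIZATION OF THE INVARIANT JACOBIAN CLASSES THAT ADMIT DIMENSION-FREE DERIVATIVE-FREE LEAST SQUARES METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract:** When the Jacobian of $F:\mathbb R^n\to\mathbb R^n$ is symmetric, two values of $F$ approximate the gradient of $\frac12\|F\|^2$. We determine which coordinate-free conditions can replace symmetry. Consider maps whose Jacobian is Lipschitz continuous and takes values in a bounded class of matrices closed under orthogonal similarity and direct sums. We prove that approximate stationary points with bounded residual can be found with a number of exact evaluations independent of $n$ if and only if, for every $\delta>0$, one polynomial $q$ with $q(0)=0$ satisfies $AA^T\preceq\frac12(q(A)+q(A)^T)+\delta I$ on the whole class. The condition is necessary even for randomized methods on affine problems. One deterministic method, which is not told the class, is dimension-free whenever the condition holds. The convex classes that satisfy it are exactly those contained in the symmetric matrices, the monotone matrices or their negatives. For convex orthogonally invariant sets in a fixed dimension $n\ge3$, we also prove a gap: well-conditioned problems cost either $O(\log(1/\varepsilon))$ or $\Theta(n\log(1/\varepsilon))$ evaluations.

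**Key words:** *nonlinear least squares, nonzero residual, derivative-free method, nonsymmetric Jacobian, evaluation complexity*

**Mathematics Subject Classification:** *65K05, 90C30, 90C56*

## 1 Introduction

This paper asks what must be known about a mapping $F:\mathbb R^n\to\mathbb R^n$ in order to solve

$$\min f(x)=\tfrac12\|F(x)\|^2,\qquad x\in\mathbb R^n,\tag{1.1}$$

from a number of values of $F$ that does not grow with $n$. The system $F(x)=0$ may be inconsistent, and the Jacobian $J(x)=F'(x)$ may be singular. The difficulty is that differences of $F$ give products with $J$, whereas $\nabla f=J^TF$ is a product with $J^T$.

Symmetry of $J$ removes this difficulty. Li and Fukushima [10] used it to build a derivative-free BFGS method for equations. Zhou [17] extended their method to (1.1) with nonzero residual, still with a fixed number of evaluations per iteration. He observed that globally convergent methods of this type were available mainly for two kinds of equations, symmetric [10] and monotone [18], and he left the extension to nonsymmetric least squares open. Methods for general residuals, such as that of Cartis and Roberts [4], have evaluation bounds that grow with $n$. Su, Zhang and Zhao [16] recently obtained dimension-free bounds for symmetric systems with uniformly nonsingular Jacobian, where the residual is zero.

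We find all coordinate-free hypotheses, in the following sense, under which the cost of (1.1) is independent of $n$. An *invariant class* is a nonempty set $\mathcal K$ of real square matrices, of any orders, such that $\|A\|\le1$ for $A\in\mathcal K$ and

$$A,B\in\mathcal K,\quad Q\text{ orthogonal}\quad\Longrightarrow\quad Q^TAQ\in\mathcal K,\quad A\oplus B\in\mathcal K .$$

Thus the hypothesis $J(x)\in\mathcal K$ survives an orthogonal change of coordinates and the joining of two independent systems. Write $\operatorname{sym}A=\frac12(A+A^T)$. We call $A$ *monotone* if $\operatorname{sym}A\succeq0$, and *antimonotone* if $-A$ is monotone.

**Condition (P).** For every $\delta>0$ there is a real polynomial $q$ with $q(0)=0$ such that

$$AA^T\preceq\operatorname{sym}q(A)+\delta I\qquad\text{for all }A\in\mathcal K.\tag{1.2}$$

If $q(\lambda)=\lambda r(\lambda)$, then (1.2) makes $-r(J)F$ a descent direction away from approximate stationary points, and this direction needs no transpose. The symmetric case is $q(\lambda)=\lambda^2$.

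Our main result, Theorem 3.1, concerns maps with Lipschitz Jacobian in an invariant class. Approximate stationary points with bounded residual can be computed at a cost independent of $n$ exactly when (P) holds. Hence neither nonlinearity nor randomization changes which classes are tractable. A single algorithm is dimension-free on all of them.

For convex invariant classes, (P) leaves only symmetric, monotone and antimonotone matrices (Corollary 4.2). In this sense the list of two cases in [17] is complete. Theorem 4.4 gives the price of leaving these cases. If a convex orthogonally invariant set of order $n\ge3$ contains a nonsymmetric matrix and a matrix with indefinite symmetric part, then even well-conditioned problems require $\Omega(n\log(1/\varepsilon))$ evaluations. Without convexity there are many further tractable classes.

The closest earlier results are in numerical linear algebra. Faber and Manteuffel [8] characterized the matrices that admit optimal short recurrences. Brown and Walker [3] showed that GMRES finds least squares solutions when $\ker A=\ker A^T$. That condition is necessary for (P), but it is not sufficient. The cost of a missing adjoint in operator recovery is studied in [1].

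Our proofs use three known ideas. The first is descent in a finite-difference Krylov subspace, due to Brown and Saad [2]. The second is the reduction of general methods to Krylov methods, due to Nemirovsky [11] and, for randomized methods and symmetric matrices, to Chewi et al. [5]. The third is the relation between GMRES, polynomial preconditioning and convexity studied by Faber, Joubert, Knill and Manteuffel [7]. To our knowledge, the characterization and the classification of convex classes are new.

Section 2 gives the algorithm and its global bounds. Section 3 proves the characterization. Section 4 treats convex classes, Section 5 gives nonconvex examples, and Section 6 concludes.

## 2 Algorithm and Global Convergence

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. Evaluations and arithmetic are exact.

**Assumption 2.1.** The mapping $F$ is continuously differentiable, $\|F(x_0)\|\le1$, and

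$$\|J(x)\|\le1,\qquad\|J(x)-J(y)\|\le L\|x-y\|,\qquad\forall x,y\in\mathbb R^n .$$

For a Lipschitz mapping, the two bounds equal to one can be arranged by scaling $x$ and $F$. Put $\ell=1+L$. If $\|F(x)\|\le1$, then

$$\begin{aligned}f(x+s)&=f(x)+F(x)^T\big(F(x+s)-F(x)\big)+\tfrac12\|F(x+s)-F(x)\|^2\\&\le f(x)+\nabla f(x)^Ts+\tfrac\ell2\|s\|^2.\end{aligned}\tag{2.1}$$

The following method enlarges an approximate Krylov subspace until the available decrease per evaluation reaches a threshold.

**Algorithm 2.2.** [Derivative-free Krylov descent]

**Step 0.** Let $x:=x_0$ and $\tau:=1/4$.

**Step 1.** Let $b=F(x)$. If $b=0$, stop and set $x^{\tau'}:=x$ for all $\tau'\le\tau$. Otherwise let $v_1=b/\|b\|$ and $k:=1$.

**Step 2.** With $h=\tau/\ell$, compute

$$y_k=\frac{F(x+hv_k)-b}{h},\qquad g_k=\sum_{i=1}^k(b^Ty_i)v_i .$$

**Step 3.** If $\|g_k\|^2\ge k\tau$, let $x:=x-g_k/\ell$ and go to Step 1.

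**Step 4.** If $k<\min\{n,1/\tau\}$, choose a unit vector $v_{k+1}$ orthogonal to $v_1,\dots,v_k$ such that $y_k\in\operatorname{span}\{v_1,\dots,v_{k+1}\}$. Let $k:=k+1$ and go to Step 2.

**Step 5.** Record $x^\tau:=x$. Let $\tau:=\tau/2$ and go to Step 1.

The method uses $L$ but no structural information about $J$. Let $V_k=\operatorname{span}\{v_1,\dots,v_k\}$, and let $P_k$ be the orthogonal projector onto $V_k$. As long as $\|b\|\le1$, Assumption 2.1 gives

$$\|y_i-J(x)v_i\|\le\frac\tau2,\qquad\|g_k-P_k\nabla f(x)\|\le\frac{\sqrt k\,\tau}2.\tag{2.2}$$

**Lemma 2.3.** *Let Assumption 2.1 hold. Then $f$ does not increase along the iterates. For each $\tau\in\{1/4,1/8,\dots\}$, the point $x^\tau$ is obtained within $6\ell/\tau$ evaluations.*

*Proof.* Suppose that $\|b\|\le1$ and that the test in Step 3 succeeds with threshold $\tau'\le1/4$. The second error in (2.2) is then at most $\|g_k\|/4$, so $\nabla f(x)^Tg_k\ge\frac34\|g_k\|^2$. By (2.1),

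$$f(x-g_k/\ell)\le f(x)-\frac{\|g_k\|^2}{4\ell}\le f(x)-\frac{k\tau'}{4\ell}.$$

By induction, $f$ does not increase and $\|b\|\le1$ throughout.

A successful pass costs $k+1\le2k$ evaluations. Since $f(x_0)\le1/2$, all successful passes with $\tau'\ge\tau$ together cost at most $4\ell/\tau$. Each threshold $\tau'$ has at most one unsuccessful pass, which costs at most $1/\tau'$. These passes and the evaluation at $x_0$ together cost at most $2/\tau$. □

**Lemma 2.4.** *Let Assumption 2.1 hold, and let $x=x^\tau$ be recorded in Step 5. Write $J=J(x)$, and put $V_k=\mathbb R^n$ for $k\ge n$. Then, for $1\le k\le1/\tau$,*

$$\|P_k\nabla f(x)\|\le\tfrac54\sqrt{k\tau},\qquad\operatorname{dist}(J^{k-1}b,V_k)\le\tfrac{k-1}2\sqrt\tau,\qquad|b^TJ^kb|\le2k\sqrt\tau.\tag{2.3}$$

*Proof.* For $k\le n$, the first bound follows from (2.2) and the failure of the test in Step 3. For $k>n$ it follows from the case $k=n$.

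Let $i<\min\{n,1/\tau\}$. Since $y_1,\dots,y_i\in V_{i+1}$, (2.2) shows that every $u\in V_i$ with $\|u\|\le1$ satisfies

$$\operatorname{dist}(Ju,V_{i+1})\le\sqrt i\,\tau/2\le\sqrt\tau/2 .$$

Taking $u=P_iJ^{i-1}b$ and using $\|J\|\le1$, we get

$$\operatorname{dist}(J^ib,V_{i+1})\le\operatorname{dist}(J^{i-1}b,V_i)+\sqrt\tau/2 .$$

Since $b\in V_1$, this proves the second bound, which is trivial for $k\ge n$. Finally,

$$|b^TJ^kb|=|\nabla f(x)^TJ^{k-1}b|\le\|P_k\nabla f(x)\|+\operatorname{dist}(J^{k-1}b,V_k)\le2k\sqrt\tau .\qquad\square$$

**Lemma 2.5.** *If $A$ is monotone and $\|A\|\le1$, then $AA^T\preceq\operatorname{sym}(4A-2A^2)$.*

*Proof.* Let $S=\operatorname{sym}A$. Then $S^2\preceq S$, and every vector $b$ satisfies

$$\|A^Tb\|^2+b^TA^2b=2(A^Tb)^TSb\le\tfrac12\|A^Tb\|^2+2\|Sb\|^2\le\tfrac12\|A^Tb\|^2+2b^TAb .\qquad\square$$

**Theorem 2.6.** *Let Assumption 2.1 hold. The point $x^\tau$, obtained within $6\ell/\tau$ evaluations, satisfies $f(x^\tau)\le f(x_0)$ and the following bounds.*

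*(i) If $\tau\le1/n$, then $\|\nabla f(x^\tau)\|\le\frac54\sqrt{n\tau}$.*

*(ii) If $J(x^\tau)$ is symmetric, then $\|\nabla f(x^\tau)\|\le3\sqrt\tau$.*

*(iii) If $A=J(x^\tau)$ satisfies the inequality in (1.2) with $q(\lambda)=\sum_{k=1}^dc_k\lambda^k$ and $d\le1/\tau$, then*

$$\|\nabla f(x^\tau)\|^2\le\delta+2\sqrt\tau\sum_{k=1}^dk|c_k|.$$

*(iv) If $J(x^\tau)$ is monotone or antimonotone, then $\|\nabla f(x^\tau)\|\le4\tau^{1/4}$.*

*Proof.* We may assume that $b=F(x^\tau)\ne0$. Part (i) is the first bound in (2.3) with $k=n$. In (ii), $\nabla f=Jb$, so $\|\nabla f\|\le\|P_2\nabla f\|+\operatorname{dist}(Jb,V_2)\le3\sqrt\tau$. In (iii), $\|\nabla f\|^2\le b^Tq(J)b+\delta$, and we apply the last bound in (2.3). Part (iv) follows from (iii) and Lemma 2.5, applied to $J$ or $-J$. □

Thus the same method reaches $\|\nabla f\|\le\varepsilon$ in $O(\ell n\varepsilon^{-2})$ evaluations for every mapping satisfying Assumption 2.1. It needs $O(\ell\varepsilon^{-2})$ for symmetric mappings and $O(\ell\varepsilon^{-4})$ for monotone ones.

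## 3 Dimension-Free Convergence

Let $\mathcal K$ be an invariant class. Denote by $\mathcal P(\mathcal K,L)$ the set of problems $(F,x_0)$, in all dimensions, that satisfy Assumption 2.1 and have $J(x)\in\mathcal K$ for all $x$. The problems in $\mathcal P(\mathcal K,0)$ are affine.

Fix any constant $\Gamma\ge1$. For $\varepsilon\in(0,1)$, an *$\varepsilon$-solution* is a point $x$ with

$$\|\nabla f(x)\|\le\varepsilon,\qquad\|F(x)\|\le\Gamma.\tag{3.1}$$

The second requirement holds for descent methods with $\Gamma=1$, and for the approximate norm descent methods of [10, 17] with a larger constant. It restricts only the output.

A *method* knows $n,x_0,\mathcal K,L,\varepsilon$ and $\Gamma$. It evaluates $F$ at arbitrary points, chosen by measurable rules from earlier answers and a random seed, and then returns a point. We call $\mathcal P(\mathcal K,L)$ *dimension-free* if, for every $\varepsilon$, there are an integer $N$ and a method that, on every problem in the set, makes at most $N$ evaluations and returns an $\varepsilon$-solution with probability at least $3/4$.

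**Theorem 3.1.** *For an invariant class $\mathcal K$, the following statements are equivalent.*

*(i) $\mathcal P(\mathcal K,L)$ is dimension-free for every $L\ge0$.*

*(ii) $\mathcal P(\mathcal K,0)$ is dimension-free.*

*(iii) Condition (P) holds.*

*(iv) For every $\varepsilon$ there is $\tau_\varepsilon>0$ with the following property. For every $L$ and every problem in $\mathcal P(\mathcal K,L)$, all points $x^\tau$ of Algorithm 2.2 with $\tau\le\tau_\varepsilon$ are $\varepsilon$-solutions.*

We call $\mathcal K$ *dimension-free* when these statements hold. The main task is to derive (iii) from (ii). We first extract a polynomial from an arbitrary method, for each matrix and right-hand side. We then make this polynomial independent of the problem. Finally we combine polynomials of different accuracies.

Let $\Pi_N$ be the set of real polynomials $p$ with $\deg p\le N$ and $p(0)=1$.

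**Lemma 3.2.** *Suppose that some method finds $\varepsilon$-solutions on $\mathcal P(\mathcal K,0)$ with at most $N$ evaluations and probability at least $3/4$. Then for every $A\in\mathcal K$ and every unit vector $b$ there is $p\in\Pi_N$ such that*

$$\|p(A)b\|\le2\Gamma,\qquad\|A^Tp(A)b\|\le2\varepsilon .$$

*Proof.* Let $A$ have order $m$. Take $r>2N+1$, put $n=mr$, and give $E=\mathbb R^{m\times r}$ the Frobenius inner product. Left multiplication by $A$ on $E$ is a direct sum of $r$ copies of $A$. For a linear isometry $U:\mathbb R^n\to E$, define

$$F_U(x)=U^{-1}\big(A\,Ux+be_1^T\big),\qquad x_0=0 .$$

This problem belongs to $\mathcal P(\mathcal K,0)$. We run the method with $U$ Haar distributed. We may assume that it makes exactly $N$ queries $x_1,\dots,x_N$, and we call its output $x_{N+1}$.

We generate $U$ during the run. Let $G_1,\dots,G_{N+1}\in E$ have independent standard normal entries, independent of the seed. At each moment $U$ has been defined from a subspace $V\subset\mathbb R^n$ onto a subspace $W\subset E$. Initially both are zero. When the method produces $x_i$, we do the following, enlarging $V$ and $W$ after each extension.

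(a) If $x_i\notin V$, map its normalized component in $V^\perp$ to the normalized component of $G_i$ in $W^\perp$.

(b) If $i\le N$, put $Y_i=A\,Ux_i+be_1^T$. If $Y_i\notin W$, draw a uniform unit vector of $V^\perp$ and map it to the normalized component of $Y_i$ in $W^\perp$. Return $U^{-1}Y_i$.

At the end, complete $U$ by a Haar isometry from $V^\perp$ to $W^\perp$.

A Haar isometry can be generated by drawing uniformly the image, or the preimage, of any prescribed unit vector, and then drawing a Haar isometry between the remaining complements. Backward induction over the extensions therefore shows that, for every value of the seed, the completed $U$ is Haar distributed. All answers agree with $F_U$. Hence the run succeeds with probability at least $3/4$.

Stack $G_1,\dots,G_{N+1}$ into a matrix $G$ with $(N+1)m$ rows and $r$ columns, and put

$$\mathcal G=\{ZG:\ Z\in\mathbb R^{m\times(N+1)m}\}.$$

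This subspace of $E$ contains every $G_i$ and is invariant under left multiplication by $A$. By induction from (a) and (b), after $i$ evaluations,

$$W\subset\operatorname{span}\{b,Ab,\dots,A^{i-1}b\}\,e_1^T+\mathcal G .$$

Step (a) for the output preserves this inclusion with $i=N$. Consequently the final residual has the form

$$Y=UF_U(x_{N+1})=p(A)be_1^T+ZG,\qquad p\in\Pi_N.\tag{3.2}$$

Write $G=(g,G')$, where $g$ is the first column. As $r\to\infty$, the distribution of $g$ is fixed, while $G'G'^T/r\to I$ in probability. So for large $r$ the event

$$G'G'^T\succeq(\Gamma/\varepsilon)^2\|g\|^2I\tag{3.3}$$

has probability greater than $1/4$. Choose a successful run on which (3.3) holds. Then $\|Y\|_F\le\Gamma$ and $\|A^TY\|_F\le\varepsilon$. By (3.2), $ZG'$ consists of the last $r-1$ columns of $Y$. Therefore

$$\|Zg\|\le\|Z\|_F\|g\|\le\frac\varepsilon\Gamma\|ZG'\|_F\le\varepsilon .$$

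The first column of $Y$ is $p(A)b+Zg$. Since $\|A\|\le1$ and $\varepsilon\le\Gamma$, both bounds follow. □

**Lemma 3.3.** *Under the hypothesis of Lemma 3.2, there is a single $p\in\Pi_N$ such that*

$$\|p(A)\|\le3\Gamma,\qquad\|A^Tp(A)\|\le3\varepsilon,\qquad\forall A\in\mathcal K .$$

*Proof.* For $A\in\mathcal K$ and a unit vector $b$, consider the nonnegative quadratic form

$$\Phi_{A,b}(p)=\Gamma^{-2}\|p(A)b\|^2+\varepsilon^{-2}\|A^Tp(A)b\|^2$$

on polynomials of degree at most $N$. Let $\mathcal F$ be the set of all these forms. It is a bounded subset of a finite-dimensional space, because $\|A\|\le1$. It is convex, because

$$\theta\,\Phi_{A,b}+(1-\theta)\,\Phi_{A',b'}=\Phi_{A\oplus A',\,(\sqrt\theta\,b,\ \sqrt{1-\theta}\,b')},\qquad0\le\theta\le1 .$$

By Lemma 3.2, $\inf_{\Pi_N}\Phi\le8$ for each $\Phi\in\mathcal F$.

Choose $\Phi_0$ in the relative interior of $\mathcal F$. Then $\mathcal F_0=\frac9{10}\overline{\mathcal F}+\frac1{10}\Phi_0$ is a compact convex subset of $\mathcal F$. The function $\Phi(p)$ is continuous, linear in $\Phi$ and convex in $p$. For such a function on a product of convex sets, one of them compact, the minimax theorem [15] gives

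$$\inf_{p\in\Pi_N}\max_{\Phi\in\mathcal F_0}\Phi(p)=\max_{\Phi\in\mathcal F_0}\inf_{p\in\Pi_N}\Phi(p)\le8 .$$

Choose $p\in\Pi_N$ for which the maximum on the left is at most $8.1$. Since $\Phi_0(p)\ge0$, we get $\Phi(p)\le9$ for all $\Phi\in\mathcal F$. □

*Proof of Theorem 3.1.* Theorem 2.6(iii), with $\delta=\varepsilon^2/2$, shows that (iii) implies (iv). Lemma 2.3 shows that (iv) implies (i), and (i) contains (ii).

Assume (ii), and let $\delta>0$. Choose an integer $m$ and $\eta>0$ such that

$$32\Gamma^2/m+2\eta+2\eta^2\le\delta .$$

We construct polynomials $p_j(\lambda)=1-\lambda r_j(\lambda)$, $j=1,\dots,m$, such that for all $A\in\mathcal K$,

$$\|p_j(A)\|\le3\Gamma,\qquad\|A^Tp_j(A)\|\le\eta,\qquad\|r_i(A)\|\,\|A^Tp_j(A)\|\le\eta\quad(i<j).\tag{3.4}$$

This can be done successively. Once $r_1,\dots,r_{j-1}$ are chosen, their norms on $\mathcal K$ are bounded by the sums of the moduli of their coefficients. Lemma 3.3 with a sufficiently small $\varepsilon$ then supplies $p_j$.

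Fix $A\in\mathcal K$ and a unit vector $b$. Put $u_j=Ar_j(A)b=b-p_j(A)b$, so that $\|u_j\|\le4\Gamma$. For $i<j$, (3.4) gives

$$|u_i^Tb-u_i^Tu_j|=\big|(r_i(A)b)^TA^Tp_j(A)b\big|\le\eta .$$

The mean $\bar u=\frac1m\sum_ju_j$ therefore satisfies

$$\|\bar u\|^2\le\frac{16\Gamma^2}m+\frac2{m^2}\sum_{i=1}^m(m-i)\,b^Tu_i+\eta .$$

Also $\|A^T(b-\bar u)\|\le\eta$ by (3.4). Hence

$$\|A^Tb\|^2\le2\|\bar u\|^2+2\eta^2\le b^Tq(A)b+\delta,\qquad q(\lambda)=\frac4{m^2}\sum_{i=1}^m(m-i)\,\lambda r_i(\lambda).$$

The polynomial $q$ vanishes at zero and does not depend on $A$ or $b$. This proves (iii). □

**Remark 3.4.** If $Ab=0$, then (1.2) gives $\|A^Tb\|^2\le\delta\|b\|^2$ for every $\delta>0$. So each matrix in a dimension-free class satisfies $\ker A=\ker A^T$. Section 5 shows that this property alone is not sufficient.

## 4 Convex Classes

A set $\mathcal C\subset\mathbb R^{n\times n}$ is *orthogonally invariant* if $Q^T\mathcal CQ=\mathcal C$ for every orthogonal $Q$. The next lemma shows that, outside the classical cases, such a convex set leaves room for an arbitrary small gradient in one row.

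**Lemma 4.1.** *Let $n\ge3$, and let $\mathcal C\subset\mathbb R^{n\times n}$ be convex and orthogonally invariant. Suppose that $\mathcal C$ contains a nonsymmetric matrix and a matrix whose symmetric part is indefinite. Then there are $a\ne0$, $\beta>0$ and an orthogonal matrix $Q$ of order $n-1$ such that*

$$\begin{pmatrix}aQ&0\\ g^T&0\end{pmatrix}\in\mathcal C\qquad\text{whenever }\|g\|\le\beta.\tag{4.1}$$

*Proof.* The average of a matrix over a compact group of similarities lies in the convex hull of its orbit. In particular, $(\operatorname{tr}A/n)I\in\mathcal C$ for $A\in\mathcal C$. So the invariant subspace $\mathcal D=\operatorname{span}(\mathcal C-\mathcal C)$ contains $A-(\operatorname{tr}A/n)I$.

Under orthogonal similarity, $\mathbb R^{n\times n}$ is the direct sum of the scalar matrices, the traceless symmetric matrices and the skew-symmetric matrices. These three representations are irreducible, and their dimensions are distinct for $n\ge3$. Hence every invariant subspace is a sum of some of them. By hypothesis, $\mathcal D$ has a nonzero projection onto each of the last two. Thus $\mathcal D$ contains all traceless matrices.

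The relative interior $\operatorname{ri}\mathcal C$ is convex, orthogonally invariant and dense in $\mathcal C$. It therefore contains a matrix $A$ with indefinite symmetric part. After an orthogonal similarity, $A_{nn}=0$. Averaging over the orthogonal matrices that fix $e_n$ gives $\operatorname{diag}(a_0I_{n-1},0)\in\operatorname{ri}\mathcal C$ for some $a_0$.

If $a_0\ne0$, take $a=a_0$ and $Q=I$. If $a_0=0$, take for $Q$ a cyclic permutation matrix, which is traceless, and take $a>0$ small. In both cases $\operatorname{diag}(aQ,0)\in\operatorname{ri}\mathcal C$. Adding the row $g^T$ is a traceless perturbation, so (4.1) holds for small $\beta$. □

**Corollary 4.2.** *Let $\mathcal K$ be an invariant class whose matrices of each order form a convex set. Then $\mathcal K$ is dimension-free if and only if all its matrices are symmetric, or all are monotone, or all are antimonotone.*

*Proof.* In the three cases, (1.2) holds with $\delta=0$ and with $q(\lambda)=\lambda^2$, $4\lambda-2\lambda^2$ and $-4\lambda-2\lambda^2$, respectively.

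Otherwise, take the direct sum of three members of $\mathcal K$ that violate the three properties. It has order $n\ge3$, is nonsymmetric, and has indefinite symmetric part. Lemma 4.1 gives $A\in\mathcal K$ with $Ae_n=0$ and $A^Te_n\ne0$. By Remark 3.4, $\mathcal K$ is not dimension-free. □

We now measure the cost of leaving these cases. The dimension is fixed, and closure under direct sums is not needed. Let $X^*$ be the set of minimizers of $f$, let $f^*=\min f$, and put $d(x)=\operatorname{dist}(x,X^*)$. The following assumption replaces Assumption 2.1.

**Assumption 4.3.** (i) $J(x)\in\mathcal C$ and $\|J(x)\|\le M$ for all $x$. Moreover, $J$ is $L$-Lipschitz and $\nabla f$ is $M^2$-Lipschitz.

(ii) $X^*\ne\emptyset$, $d(x_0)\le1$, and

$$\frac M\kappa\,d(x)\le\sqrt{2(f(x)-f^*)}\le\frac\kappa M\,\|\nabla f(x)\|,\qquad\forall x\in\mathbb R^n.\tag{4.2}$$

These are the quadratic growth and gradient domination conditions, with condition number $\kappa^2$. The size of the residual is not restricted.

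Let $N_{\mathcal C}(\varepsilon,\kappa)$ be the least $N$ with the following property. For every $M>0$ and $L\ge0$, some method that knows these constants makes at most $N$ evaluations and, on each problem satisfying Assumption 4.3, returns $x$ with $d(x)\le\varepsilon$ with probability at least $3/4$.

**Theorem 4.4.** *There are absolute constants $c,\varepsilon_0>0$, and constants $C_\kappa$ depending only on $\kappa$, such that the following holds. Let $n\ge3$, $\kappa\ge2$ and $0<\varepsilon\le\varepsilon_0$. Let $\mathcal C\subset\mathbb R^{n\times n}$ be convex and orthogonally invariant.*

*(i) If every matrix in $\mathcal C$ is symmetric, or every matrix in $\mathcal C$ has a semidefinite symmetric part, then*

$$N_{\mathcal C}(\varepsilon,\kappa)\le C_\kappa\log(1/\varepsilon).$$

*(ii) In every other case,*

$$c\,n\log(1/\varepsilon)\le N_{\mathcal C}(\varepsilon,\kappa)\le C_\kappa\,n\log(1/\varepsilon).$$

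*The upper bounds are attained by deterministic methods.*

*Proof of the upper bounds.* Dividing $F$ by $M$, we may take $M=1$.

Forward differences give a vector $g$ with $\|g-\nabla f(x)\|\le\zeta$, for any prescribed $\zeta>0$, from $n+1$ evaluations. If $J$ is symmetric, the quotient $(F(x+hF(x))-F(x))/h$ with small $h$ does so from two. By smoothness and (4.2),

$$f(x-g)-f^*\le f(x)-f^*-\tfrac12\|\nabla f(x)\|^2+\tfrac12\zeta^2\le(1-\kappa^{-2})(f(x)-f^*)+\tfrac12\zeta^2 .$$

Initially $f(x_0)-f^*\le1/2$. With $\zeta=\varepsilon/(2\kappa^2)$, we reach $f-f^*\le\varepsilon^2/(2\kappa^2)$, and hence $d\le\varepsilon$, in $O(\kappa^2\log(\kappa/\varepsilon))$ steps. This proves the upper bound in (ii) and the symmetric case of (i).

Next suppose that $J(x)$ is monotone for all $x$. We use an inexact proximal point step [14]; see [13] for related estimates on inconsistent problems. Let $T=4\kappa$. For a given $x$, the map $z\mapsto z+TF(z)-x$ is $1$-strongly monotone and $(1+T)$-Lipschitz. So the iteration

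$$z:=z-(1+T)^{-2}\big(z+TF(z)-x\big)\tag{4.3}$$

is a contraction with factor $(1-(1+T)^{-2})^{1/2}$. Its fixed point $y$ satisfies $y=x-TF(y)$.

Let $x^*\in X^*$ be nearest to $x$, and put $v=F(x^*)$ and $w=F(y)-v$. Monotonicity gives $w^T(y-x^*)\ge0$, so $\|w\|^2+w^Tv\le\|w\|\,d(x)/T$. Therefore

$$0\le f(y)-f^*=\tfrac12\|w\|^2+w^Tv\le\frac{\|w\|\,d(x)}T-\tfrac12\|w\|^2\le\frac{d(x)^2}{2T^2}.$$

It follows that $T\|w\|\le2d(x)$ and, by (4.2), that $d(y)\le d(x)/4$. Start (4.3) at $z=x-TF(x)$. The initial error is

$$\|z-y\|=T\|F(y)-F(x)\|\le(T+2)\,d(x).$$

After a number of steps depending only on $\kappa$, we have $\|z-y\|\le d(x)/4$, and thus $d(z)\le d(x)/2$. Repetition gives the bound in (i). The antimonotone case follows on replacing $F$ by $-F$.

Finally, let every matrix in $\mathcal C$ have a semidefinite symmetric part. If all traces in $\mathcal C$ are nonnegative, or all are nonpositive, we are in one of the cases just treated. Otherwise, averaging shows that $\mathcal C$ contains a positive and a negative multiple of $I$. Any $A\in\mathcal C$ then has a traceless convex combination with one of them, with positive weight on $A$. The symmetric part of this combination is semidefinite and traceless, so it is zero. Thus $\operatorname{sym}A$ is scalar.

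We conclude that $\partial_iF_j+\partial_jF_i=2\mu(x)\delta_{ij}$ for a bounded continuous function $\mu$. Apply $\partial_i\partial_j$ in the sense of distributions and sum over $i,j$. Since $\operatorname{div}F=n\mu$, we get $(n-1)\Delta\mu=0$. By Liouville's theorem, $\mu$ is constant, so $F$ or $-F$ is monotone. Run the preceding method for both signs with target $\varepsilon/\kappa$, and return the point with the smaller value of $f$. Since $2(f-f^*)\le d^2$, (4.2) shows that this point satisfies $d\le\varepsilon$. □

For the lower bound, Lemma 4.1 lets us hide a scalar black-box function in one component of $F$. Lower bounds for scalar minimization from function values have a long history; see [12] and, for recent work, [6]. We give a direct argument for the form needed here.

*Proof of the lower bound.* Put $m=n-1$. Let $\chi:\mathbb R^m\to[0,1]$ be a smooth radial function that equals $1$ for $\|u\|\le1/2$ and $0$ for $\|u\|\ge1$. With a fixed radial profile, its gradient and Hessian are bounded independently of $m$. Choose an absolute constant $\eta\in(0,1/4]$ such that $\eta(2\|\nabla\chi\|+\|\nabla^2\chi\|)\le1/2$ everywhere.

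Let $z_0,z_1,\dots$ be independent uniform unit vectors in $\mathbb R^m$. Define

$$r_j=(\eta/2)^j,\qquad c_0=0,\qquad c_{j+1}=c_j+\eta r_jz_j,$$

$$h_j(u)=-\eta r_j\,z_j^T(u-c_j)\,\chi\Big(\frac{u-c_j}{r_j}\Big),\qquad h=\sum_{j\ge0}h_j .$$

Let $B_j$ be the closed ball with center $c_j$ and radius $r_j$. The function $h_j$ vanishes outside $B_j$. It is affine on the concentric ball of radius $r_j/2$, whose interior contains $B_{j+1}$. Thus at each point at most one Hessian $\nabla^2h_j$ is nonzero, and its norm is at most $1/2$.

The series converges in $C^1$, so $\nabla h$ is $\frac12$-Lipschitz. Since $h$ vanishes outside $B_0$, we also have $\|\nabla h\|\le1/2$ and $|h|\le1/2$. At $u^*=\lim c_j$,

$$\nabla h(u^*)=-\sum_j\eta r_jz_j=-u^* .$$

Hence $u^*$ minimizes the $\frac12$-strongly convex function $\frac12\|u\|^2+h(u)$.

Take $a,\beta,Q$ from Lemma 4.1, and let $\rho=\max\{2,|a|/\beta\}$. For $x=(u,t)\in\mathbb R^m\times\mathbb R$, put

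$$F(u,t)=\Big(aQu,\ |a|\sqrt{\rho^2+2h(u)}\Big),\qquad x_0=0 .$$

The gradient of the last component has norm at most $|a|/\rho\le\beta$ and is $|a|$-Lipschitz. So $J(x)\in\mathcal C$ by (4.1). Moreover,

$$f(u,t)=a^2\big(\tfrac12\|u\|^2+h(u)+\tfrac12\rho^2\big),\qquad d(x)=\|u-u^*\| .$$

Assumption 4.3 holds with $M=\sqrt2|a|$, $L=|a|$ and every $\kappa\ge2$. An evaluation at $(u,t)$ reveals only $h(u)$.

Consider a method that makes $N$ evaluations and succeeds with probability at least $3/4$. Treat its output as query $N+1$, repeated forever, and let $u_1,u_2,\dots$ be the $u$-components of the queries. Let $\sigma_j$ be the first index $i$ with $u_i\in B_j$, or $\infty$ if there is none. Put $k=\lfloor m/2\rfloor\ge n/4$ and

$$E_j=\{\sigma_j<\infty,\ \sigma_{j+1}-\sigma_j<k\}.$$

We claim that

$$\Pr(E_j)\le2/3.\tag{4.4}$$

Condition on the seed and on $z_0,\dots,z_{j-1}$. Replacing $h$ by $h_0+\dots+h_j$ does not change the queries up to and including the first one in $B_{j+1}$. So it does not change $E_j$, and we work with the modified run. The conditioning determines $\sigma_j$, which we may assume finite, and $u_{\sigma_j}$. The answer at $u_i$ depends on $z_j$ only through $z_j^T(u_i-c_j)$.

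Orthonormalize the $k$ vectors $u_i-c_j$, $\sigma_j\le i<\sigma_j+k$, adding a new direction by a fixed rule whenever a dependence occurs. This gives orthonormal vectors $w_1,\dots,w_k$, where $w_l$ is a function of $z_j^Tw_1,\dots,z_j^Tw_{l-1}$. Given these numbers, the remaining component of $z_j$ is uniform on a sphere in the orthogonal complement of $w_1,\dots,w_{l-1}$. By induction, $(z_j^Tw_l)_{l\le k}$ is distributed as the first $k$ coordinates of a uniform unit vector. Hence

$$\mathbb E\sum_{l=1}^k(z_j^Tw_l)^2=\frac km\le\frac12 .$$

On $E_j$, one of the vectors $(u_i-c_j)/(\eta r_j)$ is within $1/2$ of $z_j$, so the sum is at least $3/4$. Markov's inequality gives (4.4).

Let $\nu$ be the largest integer with $r_\nu\ge2\varepsilon$. For small $\varepsilon_0$, $\nu$ is at least a constant multiple of $\log(1/\varepsilon)$. Since $\|u^*-c_\nu\|\le r_\nu/2$, success implies $\sigma_\nu\le N+1$. In that case at least $\nu-N/k$ of the events $E_0,\dots,E_{\nu-1}$ occur. Taking expectations and using (4.4), we obtain

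$$\tfrac34(\nu-N/k)\le\tfrac23\nu .$$

Thus $N\ge k\nu/9\ge n\nu/36$. □

**Remark 4.5.** For every $\theta>0$, case (ii) includes the nearly symmetric set $\{A:\|A-A^T\|\le\theta\}$ and the nearly monotone set $\{A:\operatorname{sym}A\succeq-\theta I\}$. The constant $c$ does not depend on $\theta$, although the residual of the hard problems grows as $\theta$ decreases. With unrestricted residual, either relaxation makes full finite differencing optimal up to a factor depending only on $\kappa$.

## 5 Extension to Nonconvex Classes

Theorem 3.1 also identifies tractable classes that are neither symmetric nor monotone.

**Proposition 5.1.** *For $\theta\ge0$, let $\mathcal K_\theta^{\pm}$ be the invariant class of all $A$ with $\|A\|\le1$ and*

$$\|(A\mp A^T)b\|\le\theta\,\|(A\pm A^T)b\|\qquad\text{for all }b .$$

*For either sign, $\mathcal K_\theta^\pm$ is dimension-free if and only if $\theta<1$.*

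*Proof.* Put $u=\frac12(A\pm A^T)b$ and $w=\frac12(A\mp A^T)b$. Then $Ab=u+w$ and $A^Tb=\pm(u-w)$, so

$$\pm\,b^TA^2b=\|u\|^2-\|w\|^2\ge(1-\theta^2)\|u\|^2,\qquad\|A^Tb\|\le(1+\theta)\|u\| .$$

For $\theta<1$, (1.2) holds with $\delta=0$ and $q(\lambda)=\pm\frac{1+\theta}{1-\theta}\lambda^2$. For $\theta\ge1$, both classes contain $e_1e_2^T\in\mathbb R^{2\times2}$, which is excluded by Remark 3.4. □

For normal matrices the criterion is topological. We use the Walsh–Lebesgue theorem [9, Chapter II]: if $K\subset\mathbb C$ is compact and has connected complement, then every continuous real function on $\partial K$ is a uniform limit of real parts of polynomials.

**Theorem 5.2.** *Let $\Sigma$ be a nonempty compact subset of the closed unit disk, symmetric about the real axis. The class of real normal matrices with spectrum in $\Sigma$ is dimension-free if and only if $0$ lies in the closure of the unbounded component $\Omega$ of $\mathbb C\setminus\Sigma$.*

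*Proof.* Every $\lambda\in\Sigma$ is an eigenvalue of a member of the class. By the spectral theorem, (1.2) is therefore equivalent to

$$|\lambda|^2\le\operatorname{Re}q(\lambda)+\delta,\qquad\forall\lambda\in\Sigma.\tag{5.1}$$

Suppose that $0\notin\overline\Omega$. The bounded open set $D=\mathbb C\setminus\overline\Omega$ contains $0$, and $\partial D\subset\Sigma$. By the minimum principle, (5.1) would give

$$0=\operatorname{Re}q(0)\ge\operatorname{dist}(0,\partial D)^2-\delta,$$

which is impossible for small $\delta$.

Suppose that $0\in\overline\Omega$. The set $K=(\mathbb C\setminus\Omega)\cup\{0\}$ is compact, contains $\Sigma$, has connected complement, and has $0$ on its boundary. Choose a polynomial $p$ with $\big|\operatorname{Re}p(\lambda)-|\lambda|^2\big|\le\delta/2$ on $\partial K$. The function $|\lambda|^2-\operatorname{Re}p(\lambda)$ is subharmonic, so it is at most $\delta/2$ on all of $K$. Since $|\operatorname{Re}p(0)|\le\delta/2$, the polynomial $q=p-p(0)$ satisfies (5.1). By the symmetry of $\Sigma$, so does the real polynomial $\frac12\big(q(\lambda)+\overline{q(\bar\lambda)}\big)$. □

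For example, the orthogonal matrices do not form a dimension-free class, although they are perfectly conditioned. The normal contractions whose spectra avoid a fixed open sector with vertex $0$ about the negative real axis do form one, however thin the sector is.

There is no largest dimension-free class. Indeed, an invariant class containing all monotone and all antimonotone contractions contains every real normal contraction, and Theorem 5.2 excludes it.

## 6 Conclusions

For Lipschitz Jacobians in an invariant class, the property that makes derivative-free least squares independent of the dimension is the polynomial inequality (1.2). Algorithm 2.2 exploits it whenever it holds, and no randomized method is dimension-free when it fails. Among convex classes, only symmetry and monotonicity, up to sign, remain. Outside the cases of Theorem 4.4(i), a convex orthogonally invariant set costs a full factor of $n$ on well-conditioned problems.

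These results count exact evaluations. They do not cover structure tied to a known basis, such as sparsity, and they do not address superlinear convergence. We do not claim that the powers of $\varepsilon$ in Section 2 are optimal. Finding the optimal dependence on $\varepsilon$ for each dimension-free class remains open.
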